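# Tractable and Intractable Matrix Norms: The Law-Invariant Case under Exponential-Time Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector norm is law-invariant if it depends only on the distribution of the moduli of the entries. Assuming that 3-SAT requires exponential time at all sufficiently large input lengths, we prove that the 1-, 2- and ∞-norms are the only law-invariant norms whose induced matrix norm, distance to singularity or condition number has a polynomial-time approximation scheme. We also treat pairs of computable law-invariant norms, the first not too close to the 1-norm and the second not too close to the ∞-norm. Under the exponential-time hypothesis, their matrix norm is approximable within a constant ratio exactly when the first is an interpolation norm between the 2- and ∞-norms and the second is one between the 1- and 2-norms.

**Key words.** Matrix norm, law-invariant norm, interpolation, distance to singularity, quadratic programming, hardness of approximation

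## 1 Introduction

Rohn [22] proved that computing $\|A\|_{\infty,1}$ is NP-hard. He also exhibited a quadratic problem which is easy for the Euclidean norm and hard for the 1-norm [22, Corollary 10]. Which norms, then, are the easy ones? We study this question for law-invariant norms, a class containing the $p$-norms and the Orlicz and Lorentz norms of the uniform probability measure.

A nonnegative quantity $F$ is *approximable within ratio* $\rho$ if a deterministic polynomial-time algorithm computes a rational number in $[F/\rho,F]$. It has an *approximation scheme* if this holds for every $\rho>1$. Instances are rational. The lower bounds use one of two hypotheses:

- **(H)** No algorithm with running time $2^{O(n^{0.9})}$ decides satisfiability of all 3-CNF formulas with $n$ clauses, for all $n$.
- **(H\*)** No such algorithm is correct even for infinitely many $n$.

The first follows from the exponential-time hypothesis [14], and the second is its almost-everywhere form.

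The main result is Theorem 4: under (H\*), the 1-, 2- and ∞-norms are the only law-invariant norms whose induced matrix norm has an approximation scheme. No regularity of the norm is assumed. The same holds for distance to singularity and for the condition number (Corollary 4). Theorem 3 concerns pairs of norms satisfying a growth condition, which for $\|A\|_{p,q}$ excludes only the trivial cases $p=1$ and $q=\infty$. Under (H), it identifies the pairs having a scheme and, among computable norms, those having a constant-ratio algorithm. It rests on a reduction (Theorem 1) and on an unconditional algorithm (Theorem 2).

Earlier work mostly concerns $p$-norms [3, 5, 7, 13, 19, 23]. The closest general result is that of Bhattiprolu, Lee and Naor [8]. For quadratic maximization over symmetric norm balls, they give an algorithm when the type-2 constant is bounded, and conditional hardness when it grows polynomially. Further comparisons are made in the Notes below.

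## 2 Law-invariant norms

We write $e=(1,\ldots,1)^T$. Moduli, squares and inequalities of vectors are entrywise, and $\|\cdot\|_2$ is the ordinary Euclidean norm of a vector or tensor. A vector is also regarded as a random variable, namely its entry at a uniformly random position.

**Definition** A *law-invariant norm* $X$ consists of a norm $\|\cdot\|_X$ on every $R^n$ such that $\|e\|_X=1$, and $\|x\|_X=\|y\|_X$ whenever $|x|$ and $|y|$ have the same distribution (their lengths may differ).

An example is $\|x\|_{L_p}=(\frac1n\sum_i|x_i|^p)^{1/p}$. For $y\in R^n$ and a matrix $A$ put

$$\|y\|_{X'}=\max\{\tfrac1n x^Ty;\ \|x\|_X\le1\},\qquad \|A\|_{X,Y}=\max\{\|Ax\|_Y;\ \|x\|_X\le1\}.$$

For square $A$, $\|A\|_{L_p,L_p}$ is the usual matrix $p$-norm. From now on $X$ and $Y$ are law-invariant.

**Proposition 1** *Let $A$ be $m\times n$.*

*(i) $X'$ is law-invariant, $X''=X$, and $\|x\|_{L_1}\le\|x\|_X\le\|x\|_{L_\infty}$.*

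*(ii) $\|A\|_{X,Y}=\frac nm\|A^T\|_{Y',X'}$ and $\frac1m\max|a_{ij}|\le\|A\|_{X,Y}\le n\max|a_{ij}|$.*

*(iii) If $U$ is $k\times l$ with all entries $1/l$, then $\|A\otimes U\|_{X,Y}=\|A\|_{X,Y}$.*

*Proof.* A norm invariant under sign changes is monotone in $|x|$. Averaging the entries within blocks does not increase the norm, since it is an average of permutations. This gives the bounds in (i) and the invariance of $X'$ under repetition of entries. It also gives (iii), because $A\otimes U$ averages, applies $A$, and repeats. The rest follows from duality and these bounds. □

By (iii), square and rectangular instances are polynomially equivalent.

For a random variable $f$, let $f^*$ be the nonincreasing rearrangement of $|f|$ on $(0,1)$. We extend $X$ by

$$\|f\|_X=\sup\Big\{\int_0^1f^*h^*;\ h\text{ a vector},\ \|h\|_{X'}\le1\Big\}.\tag{1}$$

For vectors this is the original norm. Each $h^*$ is a nonnegative combination of indicators of intervals $(0,t)$, so (1) is monotone in the integrals $\int_0^tf^*$. Hence it is subadditive and is not increased by conditional expectation [4, Chapter 2]. By Fatou's lemma it is lower semicontinuous under convergence in distribution.

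Let $\varphi_X(t)$ be the norm of the indicator of an event of probability $t$. By (1), $\varphi_X(t)$ is nondecreasing and $\varphi_X(t)/t$ is nonincreasing. Thus $\varphi_X$ is continuous on $(0,1]$.

**Definition** $X$ is *moderate* if $\varphi_X(1/N)\le\exp(-(\ln N)^{3/4})$ for all sufficiently large integers $N$. A family of random variables is *tame* if for some $K$ all its members satisfy

$$\Pr\big(|f|>\exp(Kk^{2/3})\big)\le2^{-k}\qquad(k=1,2,\ldots).$$

Every norm bounded by a multiple of some $L_q$, $q<\infty$, is moderate.

**Proposition 2** *If $X$ is moderate and a tame sequence $f_n$ converges in distribution to $f$, then $\|f_n\|_X\to\|f\|_X<\infty$.*

*Proof.* We have $f_n^*\to f^*$ almost everywhere. All these functions are at most $\exp(K(k+1)^{2/3})$ on $(2^{-k-1},1)$. Hence their restrictions to $(0,2^{-l})$ have norm at most

$$\sum_{k\ge l}\exp(K(k+1)^{2/3})\,\varphi_X(2^{-k}),$$

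which is finite and tends to $0$ as $l\to\infty$. On $(2^{-l},1)$ the differences $f_n^*-f^*$ are bounded by a constant $C$ and tend to $0$ in measure. For any $\eta>0$, their norm there is at most $\eta+C\varphi_X(t_n)$ with $t_n\to0$. Since $\varphi_X(t_n)\to0$, the claim follows. □

**Definition** $Y$ *lies between $L_p$ and $L_q$* if there is a constant $C$ such that all square matrices $T$ satisfy

$$\|T\|_{Y,Y}\le C\max\{\|T\|_{L_p,L_p},\|T\|_{L_q,L_q}\}.$$

By transposition, $X$ lies between $L_2$ and $L_\infty$ if and only if $X'$ lies between $L_1$ and $L_2$.

For $y=(y_{ij})\in R^{mk}$, define $Qy\in R^m$ by $(Qy)_i=(\frac1k\sum_jy_{ij}^2)^{1/2}$, and put

$$\kappa(Y)=\sup\{\|y\|_Y/\|Qy\|_Y;\ m,k\ge1,\ 0\ne y\in R^{mk}\}.$$

A nonnegative square matrix is called *substochastic* here if all its row and column sums are at most 1. The next result is a finite form of the theorem of Lorentz and Shimogaki [17]. A proof is included.

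**Proposition 3** *(i) If $\kappa(Y)<\infty$ and $z^2\le\Delta w^2$ with $\Delta$ substochastic, then $\|z\|_{Y'}\le\kappa(Y)\|w\|_{Y'}$.*

*(ii) $Y$ lies between $L_1$ and $L_2$ if and only if $\kappa(Y)<\infty$.*

*Proof.* (i) By monotonicity and continuity we may assume that $z,w>0$, that $z^2=\Delta w^2$, and that $\Delta$ is doubly stochastic with $k\Delta$ integral. Let row $i$ of the $n\times k$ array $y$ contain $w_j$ exactly $k\Delta_{ij}$ times. Then $y$ is distributed as $w$, and $Qy=z$. Choose $b\ge0$ with $\|b\|_Y=1$ and $\frac1nb^Tz=\|z\|_{Y'}$, and put $a_{il}=b_iy_{il}/z_i$. Then $Qa=b$, so

$$\|z\|_{Y'}=\tfrac1{nk}a^Ty\le\|a\|_Y\|y\|_{Y'}\le\kappa(Y)\|w\|_{Y'}.$$

(ii) $\Rightarrow$: Given $y$, let $b=Qy$ and $(Th)_{ij}=(y_{ij}/b_i)\frac1k\sum_lh_{il}$, with $0/0=0$. This map is a contraction for $L_1$ and $L_2$, and it takes the $k$-fold repetition of $b$ to $y$. Hence $\|y\|_Y\le C\|Qy\|_Y$.

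$\Leftarrow$: Let $T$ be a contraction for $L_1$ and $L_2$, so that $T^T$ is one for $L_\infty$ and $L_2$. Split $x$ into its $k$ entries of largest modulus, $x'$, and the rest, $x''$. Any $k$ entries of $T^Tx$ have Euclidean norm at most

$$\|x'\|_2+\sqrt k\,\|x''\|_{L_\infty}\le2\|x'\|_2.$$

Thus $(T^Tx)^2$ is weakly majorized by $(2x)^2$, that is, $(T^Tx)^2=\Delta(2x)^2$ for a substochastic $\Delta$ [18, Chapter 2]. By (i), $\|T\|_{Y,Y}=\|T^T\|_{Y',Y'}\le2\kappa(Y)$. □

## 3 Gaussian models

**Definition** A *model* $(a,b,Z)$ consists of vectors $a,b\in R^m$, not both zero, and a random variable $Z$ with

$$E[Z\mid J]=0,\qquad E[Z^2\mid J]=1,$$

where $J$ is uniform on $\{1,\ldots,m\}$. Let $G$ be a standard normal variable independent of $J$. For moderate $Y$ put

$$\nu(a,b,Z)=\sup\{\|sa_J+tb_JZ\|_Y;\ s^2+t^2\le1\},\qquad \gamma(Y)=\sup\frac{\nu(a,b,Z)}{\nu(a,b,G)},$$

the last supremum being over all models.

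By Proposition 2, $\|G\|_Y<\infty$. Clearly $\gamma(Y)\ge1$. Section 4 shows that $\gamma(Y)$ bounds the approximation ratio from below. We first determine when it equals 1 and when it is finite.

**Proposition 4** *If $Y$ is moderate and $\gamma(Y)=1$, then $Y=L_2$.*

*Proof.* 1) Let $c=\|G\|_Y$. Take $m=1$, $a=0$, $b=1$ and $Z=\pm f/\|f\|_{L_2}$ with an independent random sign. This gives

$$\|f\|_Y\le c\|f\|_{L_2}\qquad(f\in L_2).\tag{2}$$

If equality holds for all vectors, then $c=1$ and $Y=L_2$. So suppose that $\|u\|_Y<c\|u\|_{L_2}$ for some $u\in R^m$, scaled so that $|u_i|\le\frac12$.

2) Given $J=i$, let $W$ have density $1+\sqrt{\pi/2}\,u_i\operatorname{sgn}w$ with respect to the standard normal law. Conditionally on $J$, $|W|$ is distributed as $|G|$, and $E[W\mid J]=u_J$. Hence $W=u_J+v_JZ$, where $v_i=(1-u_i^2)^{1/2}>0$ and $Z$ is as in a model. Put

$$\alpha=\|u\|_Y/c,\qquad\beta=\|v\|_{L_2},\qquad a=u/\alpha,\qquad b=v/\beta.$$

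Then $\alpha^2+\beta^2<1$ and $\|a\|_{L_2}>1=\|b\|_{L_2}$. Since $W=\alpha a_J+\beta b_JZ$ has norm $c$,

$$\nu:=\nu(a,b,G)\ge\nu(a,b,Z)>c.$$

But $\|a\|_Y=c$, and $\|b_JG\|_Y\le c$ by (2). So $\nu=\|f\|_Y$ for some $f=sa_J+tb_JG$ with $s^2+t^2=1$, $s\ne0$ and $t>0$.

3) By (2) and the Hahn–Banach theorem, there is $\psi\in L_2$ with $E\psi f=\nu$ and $E\psi h\le\|h\|_Y$ for all $h\in L_2$. These properties survive replacing $\psi$ by $E[\psi\mid f]$, so we may assume $\psi=\Psi(f)$. Taking $h=|f|\operatorname{sgn}\psi$ shows that $\psi f\ge0$ almost surely.

For every model $(a,b,Z')$ on the same probability space,

$$E\psi(sa_J+tb_JZ')\le\nu(a,b,Z')\le\nu=E\psi f.$$

Varying $Z'$ only on the event $J=1$, we see that $G$ maximizes $E[\psi Z'\mid J=1]$ among variables of conditional mean 0 and variance 1. By the equality case of the Cauchy–Schwarz inequality, $\psi$ is an affine function of $G$ on that event. There $f$ has an everywhere positive density, so $\Psi$ is affine Lebesgue-almost everywhere. The law of $f$ is absolutely continuous, $\psi f\ge0$ and $\nu>0$. Hence $\psi=\lambda f$ with $\lambda>0$.

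4) The linear function

$$(s',t')\mapsto E\psi(s'a_J+t'b_JG)=\lambda\big(ss'\|a\|_{L_2}^2+tt'\|b\|_{L_2}^2\big)$$

is at most $\nu$ on the unit disc and equals $\nu$ at $(s,t)$. Its gradient is therefore parallel to $(s,t)$. As $st\ne0$, this gives $\|a\|_{L_2}=\|b\|_{L_2}$, a contradiction. □

**Proposition 5** *If $Y$ is moderate and $\gamma=\gamma(Y)<\infty$, then $\kappa(Y)\le6\gamma\sqrt{\ln4\gamma}$.*

*Proof.* Fix a nonzero $b\ge0$, and let $\Gamma$ be the supremum of $\|f\|_Y$ over all $f$ with $E[f^2\mid J]\le b_J^2$. Multiplied by an independent random sign, a nonzero such $f$ has the form $b'_JZ$ for a model $(0,b',Z)$ with $0\le b'\le b$. Hence $\Gamma\le\gamma\|b_JG\|_Y<\infty$.

Put $K=\sqrt{8\ln4\gamma}$ and $\eta^2=E[G^2;\,|G|>K]$. Then

$$\eta^2\le\exp(-K^2/4)\,E[G^2\exp(G^2/4)]\le4\exp(-K^2/4),$$

so $\gamma\eta\le\frac12$. Splitting $G$ at the level $K$ gives $\|b_JG\|_Y\le K\|b\|_Y+\eta\Gamma$. Thus $\Gamma\le2\gamma K\|b\|_Y$. Apply this with $b=Qy$ and $f=y$. □

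## 4 The reduction

The starting point is a theorem of Harrow and Montanaro [11, Sections 3 and 4], built on a protocol of Aaronson et al. [1]. For a Hermitian operator $M$ on $C^d\otimes C^d$, let $h(M)$ be the maximum of $\langle p\otimes p',M(p\otimes p')\rangle$ over unit vectors $p,p'$.

**Proposition 6** ([11]) *Given a 3-CNF formula with $n$ clauses, one can compute in time $2^{\sqrt n(\log n)^{O(1)}}$ a Hermitian matrix $0\preceq M\preceq I$ with complex rational entries such that $h(M)\ge1-\frac1n$ if the formula is satisfiable, and $h(M)\le\frac1n$ otherwise.*

Here $1/n$ comes from $O(\log n)$ repetitions [11, Lemma 7]. The original completeness 1 has been relaxed to allow rounding.

For a symmetric tensor $f\in(R^d)^{\otimes j}$, let $\mu(f)$ be the largest spectral norm of $f$ arranged as a $d^r\times d^{j-r}$ matrix, $1\le r<j$.

**Proposition 7** *Fix $D\ge2$ and put $\epsilon_n=2n^{-1/8}$. Given a formula with $n$ clauses, one can compute in time $2^{O(n^{0.51})}$ an integer $d$ and Euclidean contractions $F_2,\ldots,F_D$, where $F_j$ maps $(R^d)^{\otimes j}$ into its symmetric tensors, with the following properties.*

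*(i) If the formula is satisfiable, some unit vector $u$ satisfies $\|F_ju^{\otimes j}-u^{\otimes j}\|_2\le\epsilon_n$ for all $j$.*

*(ii) Otherwise, $\mu(F_jx)\le\epsilon_n\|x\|_2$ for all $j$ and $x$.*

*Proof.* 1) Let $M$ be as in Proposition 6, acting on $C^{d_0}\otimes C^{d_0}$. Identify the Hermitian operators on this space, under the trace inner product, with $R^d$, $d=d_0^4$. Then $R^d\otimes R^d$ consists of the Hermitian operators on four copies of $C^{d_0}$. Let $\tilde M$ act as $M$ on the first and fourth copies, and define $\mathcal R(S)=\frac12(\tilde MS+S\tilde M)$.

The map $\mathcal R$ is real and symmetric. Since $\langle S,\mathcal RS\rangle=\operatorname{tr}\tilde MS^2$, we have $0\preceq\mathcal R\preceq I$. For unit $\alpha,\beta\in R^d$, the operators $\alpha^2,\beta^2$ are density matrices. Taking their partial traces gives

$$\langle\alpha\otimes\beta,\mathcal R(\alpha\otimes\beta)\rangle=\operatorname{tr}\tilde M(\alpha^2\otimes\beta^2)\le h(M).\tag{3}$$

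Equality holds when $\alpha=\beta=u$ is the projector onto an optimal $p\otimes p'$.

2) On $(R^d)^{\otimes j}$, let $\Pi$ be the symmetrizing projector and let $\mathcal R_{12}$ act as $\mathcal R$ on the first two factors. Put

$$S_j=\Pi\mathcal R_{12}\Pi,\qquad F_j=S_j^L,\qquad L=\lceil n^{1/4}\rceil.$$

In the satisfiable case, $w=u^{\otimes j}$ satisfies $\|w-S_jw\|_2^2\le\langle w,(I-S_j)w\rangle\le1/n$. Hence $\|w-F_jw\|_2\le L/\sqrt n\le\epsilon_n$.

3) In the unsatisfiable case, let $f=F_jx$ with $\|x\|_2=1$. Since $f$ is symmetric,

$$\|f-\mathcal R_{12}f\|_2^2\le\langle f,(I-S_j)f\rangle\le\max_{0\le\lambda\le1}\lambda^{2L}(1-\lambda)\le\frac1{2L}.$$

Consider unit tensors $\alpha,\beta$ on complementary nonempty sets of factors. By symmetry of $f$, we may assume that factor 1 belongs to $\alpha$ and factor 2 to $\beta$. Expand both tensors along their remaining factors and apply (3). This gives

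$$\|\mathcal R_{12}(\alpha\otimes\beta)\|_2^2\le\langle\alpha\otimes\beta,\mathcal R_{12}(\alpha\otimes\beta)\rangle\le1/n.$$

Therefore $|\langle f,\alpha\otimes\beta\rangle|\le(2L)^{-1/2}+n^{-1/2}\le\epsilon_n$. □

Let $g$ be a standard normal vector and let $h_j$ be the orthonormal Hermite polynomials. For a symmetric tensor $f$ of order $j$, the polynomial $H_j(f)$ is determined by linearity in $f$ and by $H_j(w^{\otimes j})(g)=h_j(w^Tg)$ for unit $w$. The maps $H_j$ are isometries into $L_2$ with mutually orthogonal ranges, and these ranges span all polynomials.

We use the fourth moment theorem of Nualart and Peccati, in the multivariate form of Peccati and Tudor [20, Theorems 5.2.7 and 6.2.3].

**Proposition 8** ([20]) *Fix $D$. Let $f_j^{(n)}$, $2\le j\le D$, be symmetric tensors of order $j$ over spaces whose dimension may depend on $n$. If $\sum_j\|f_j^{(n)}\|_2^2\to\tau^2$ and all $\mu(f_j^{(n)})\to0$, then $\sum_jH_j(f_j^{(n)})$ converges in distribution to $\tau G$.*

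The cited theorems assume that the contractions of each tensor with itself tend to zero. This holds here, because their norms are at most $\mu(f)\|f\|_2$. One passes to subsequences on which the individual norms converge.

The conditional laws of $Z$ in a model may all be different, yet one input vector will have to produce them simultaneously. The next statement makes this possible.

**Proposition 9** *Let $Z_1,\ldots,Z_m$ have mean 0 and variance 1. Their laws can be approximated arbitrarily well by those of polynomials*

$$P_i=\sum_{j=2}^Dc_jH_j(T_{ij})\qquad(i=1,\ldots,m)$$

*in a common finite-dimensional normal vector, where $\|T_{ij}\|_2=1$, $\sum_jc_j^2=1$, and the $c_j$ do not depend on $i$. All coefficients can be taken algebraic.*

*Proof.* Approximate the law of $Z_i$ by that of $z_i(\theta)$. Here $\theta$ is uniform on $V=\{0,1\}^r$, a vector space over the field of two elements, $r\ge2$, and $z_i$ has algebraic values, mean 0 and variance 1. Its Fourier expansion is

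$$z_i(\theta)=\sum_{w\ne0}\hat z_i(w)(-1)^{w^T\theta},\qquad\sum_{w\neq0}\hat z_i(w)^2=1.$$

Take independent standard normal variables $G_v$, $v\in V$, and realize $\theta$ as the sum of those $v$ for which $G_v<0$. Then

$$(-1)^{w^T\theta}=\prod_{v\in V_w}\operatorname{sgn}G_v,\qquad V_w=\{v;\ w^Tv=1\}.$$

Let $p$ be an odd polynomial with algebraic coefficients such that $Ep(G)^2=1$ and $p(G)$ is close to $\operatorname{sgn}G$ in $L_2$. Then

$$P_i=\sum_{w\ne0}\hat z_i(w)\prod_{v\in V_w}p(G_v)$$

is close to $z_i(\theta)$ in $L_2$.

Expand each product in Hermite polynomials. Since $p$ is odd, every term involves exactly the variables in $V_w$, so terms belonging to different $w$ are orthogonal. All the sets $V_w$ have the same size $2^{r-1}\ge2$. Thus the component of degree $j$ of each product has a norm $c_j$ independent of $w$, with $c_0=c_1=0$ and $\sum_j c_j^2=1$. The component of degree $j$ of $P_i$ has squared norm $\sum_w\hat z_i(w)^2c_j^2=c_j^2$. If $c_j=0$, choose any unit symmetric tensor $T_{ij}$ with algebraic entries. □

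Next we replace the normal vector by a finite list.

**Proposition 10** *Fix $D\ge1$. Given $n$ and $d=2^{O(n^{0.51})}$, one can construct in time $2^{O(n^{0.82})}$ a list of rational points $g_\omega\in R^d$, $\omega\in\Omega$, with the following properties. Write $\hat p=(p(g_\omega))_{\omega\in\Omega}$, and let $p_n$ be polynomials of degree at most $D$ with $Ep_n(g)^2$ bounded.*

*(i) $E\hat p_n^{\,k}-Ep_n(g)^k\to0$ for every fixed $k$.*

*(ii) The sequence $\hat p_n$ is tame.*

*(iii) If $p_n(g)$ converges in distribution to $\tau G$, so does $\hat p_n$.*

*Proof.* Put $l=4^{\lceil n^{0.52}\rceil}$ and $q_0=2\lceil n^{0.3}\rceil$. Take $dl$ uniform signs that are $Dq_0$-wise independent. They are obtained by evaluating a random polynomial of degree less than $Dq_0$ at $dl$ points of a field of characteristic two, of size at most $2dl$, and keeping one bit of each value. The sample space $\Omega$ has size $2^{O(n^{0.82})}$. Let each coordinate of $g_\omega$ be $l^{-1/2}$ times the sum of its own $l$ signs.

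(i) The moduli of the coefficients of $p_n^k$ sum to $(d+1)^{O(k)}$. For large $n$, a monomial of degree at most $kD$ has the same expectation as with fully independent signs. This differs from its Gaussian expectation by $O(1/l)$, and $(d+1)^{O(k)}/l\to0$.

(ii) Bonami's inequality [21, Chapter 9] gives $\|\hat p_n\|_{L_q}\le q^{D/2}\|\hat p_n\|_{L_2}$ for even $q\le q_0$. The norms $\|\hat p_n\|_{L_2}$ are bounded by (i). For large $n$ and $k\le\log_2|\Omega|+1$, we may take $q=2\lceil k^{1/3}\rceil\le q_0$. Markov's inequality gives

$$\Pr\big(|\hat p_n|>2^{k/q}\|\hat p_n\|_{L_q}\big)\le2^{-k},$$

and the threshold is at most $\exp(Kk^{2/3})$. For the largest such $k$ the probability is below $1/|\Omega|$, hence zero. This settles all larger $k$.

(iii) By the Gaussian form of the same inequality, each moment of $p_n(g)$ is bounded. So the moments converge to those of $\tau G$. Apply (i) and the method of moments. □

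**Theorem 1** *Assume (H), and let $X'$ and $Y$ be moderate. Then $\|A\|_{X,Y}$ is not approximable within any ratio $\rho<\max\{\gamma(X'),\gamma(Y)\}$.*

*Proof.* 1) By transposition we may assume $\rho<\gamma(Y)$. Choose a model with

$$\nu(a,b,Z)>\rho\,\nu(a,b,G).\tag{4}$$

The left side is lower semicontinuous in the data, and the right side is continuous. So we may assume that $a,b$ are rational and that, given $J=i$, the variable $Z$ is the polynomial $P_i$ of Proposition 9. Let $R^r$ be the space over which the tensors $T_{ij}$ are defined. These data remain fixed.

2) Given a formula with $n$ clauses, compute the maps $F_j$ of Proposition 7. For $f\in(R^d)^{\otimes j}$, let $T_{ij}\odot f$ be the product $T_{ij}\otimes f$ regarded as a tensor of order $j$ over $R^r\otimes R^d$. It has the same Euclidean norm as $f$. If $f$ is symmetric, so is $T_{ij}\odot f$. Its matrix arrangements are Kronecker products, so $\mu(T_{ij}\odot f)\le\mu(f)$.

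For $x=(s,x_2,\ldots,x_D)$ with $s\in R$ and $x_j\in(R^d)^{\otimes j}$, put

$$\xi_i(x)=\sum_{j=2}^DH_j(T_{ij}\odot F_jx_j).$$

This polynomial on $R^{rd}$ depends linearly on $x$. Its Gaussian variance $\tau(x)^2=\sum_j\|F_jx_j\|_2^2$ does not depend on $i$, and $s^2+\tau(x)^2\le\|x\|_2^2$. Using the points of Proposition 10, define a matrix $B$ by

$$(Bx)_{i,\omega}=sa_i+b_i\,\xi_i(x)(g_\omega).$$

Write $\|B\|_{2,Y}=\max\{\|Bx\|_Y;\ \|x\|_2\le1\}$.

3) Take any sequence of unsatisfiable formulas with $n\to\infty$, and unit vectors $x$. Pass to a subsequence on which $s\to s_0$ and $\tau(x)\to\tau_0$. By Propositions 7(ii), 8 and 10, the vectors $Bx$ are tame and converge in distribution to $s_0a_J+\tau_0b_JG$. Proposition 2 gives

$$\limsup\|B\|_{2,Y}\le\nu(a,b,G).$$

4) Take any sequence of satisfiable formulas with $n\to\infty$, and let $u$ be as in Proposition 7(i). Fix $s^2+t^2\le1$ and put $x_j=tc_ju^{\otimes j}$, so that $\|x\|_2\le1$. For the isometry $Uz=z\otimes u$ we have

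$$H_j(T_{ij}\odot u^{\otimes j})(g)=H_j(T_{ij})(U^Tg).$$

Hence $\xi_i(x)-tP_i(U^Tg)$ has Gaussian $L_2$-norm at most $\epsilon_n$. By Proposition 10(i), it also tends to zero in $L_2(\Omega)$. By Proposition 10(iii) applied to linear forms, $U^Tg_\omega$ converges in distribution to a standard normal vector in $R^r$. So $Bx$ converges in distribution to $sa_J+tb_JZ$, and lower semicontinuity gives

$$\liminf\|B\|_{2,Y}\ge\nu(a,b,Z).$$

5) Apply Proposition 10 again, with degree 1 and with dimension equal to the number of columns of $B$. Let $C$ be the matrix whose $N$ rows are the resulting points. By Propositions 10 and 2, uniformly in $z$,

$$\|Cz\|_{X'}=(c+o(1))\|z\|_2,\qquad c=\|G\|_{X'}.$$

Put $A=\frac1NBC^T$, and let $N'$ be the number of rows of $B$. Then

$$\|A\|_{X,Y}=\max\{\|C(\tfrac1{N'}B^Ty)\|_{X'};\ \|y\|_{Y'}\le1\}=(c+o(1))\|B\|_{2,Y}.$$

6) The entries of $A$ are computed from rational data and finitely many fixed algebraic numbers. By Proposition 1(ii), rounding them to $O(n^{0.82})$ binary places changes the norm by $o(1)$. The construction takes time $2^{O(n^{0.82})}$. By (4), for large $n$ an approximation within ratio $\rho$, compared with a fixed rational threshold, decides satisfiability. This contradicts (H). □

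**Note** Proposition 6 was applied to the $2\to4$ norm in [3]. Step 5 is the device of composing with a Euclidean embedding, used for $p$-norms in [7]. Hidden non-Gaussian directions also underlie the average-case lower bounds of [9], and comparisons with shifted Gaussians appear in [6].

## 5 An approximation algorithm

Call $X$ *computable* if the norm of a rational vector can be found to $k$ binary places in time polynomial in $k$ and the input size. Then $X'$ is computable as well, by the ellipsoid method [10]. The counting argument in the next proof is that of Andoni et al. [2].

**Proposition 11** *One can construct in polynomial time a set $W_n$ of positive rational vectors in $R^n$ with the following property. If $\max_i|x_i|=1$, some $w\in W_n$ dominates the nonincreasing rearrangement of $|x|$ and satisfies $\|w\|_X\le1.04\|x\|_X$ for every law-invariant $X$.*

*Proof.* Put $n_0=1$ and $n_{l+1}=\lceil1.01n_l\rceil$. Let $j_0$ be the least integer with $1.01^{-j_0}\le1/(100n)$. Let $W_n$ consist of the nonincreasing vectors which are constant on each block $n_l\le i<n_{l+1}$ and have entries in $\{1.01^{-j};\ 0\le j\le j_0\}$. There are $O(\log n)$ blocks and $O(\log n)$ values. The number of monotone assignments is therefore $2^{O(\log n)}$.

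Assume that $x$ is nonnegative and nonincreasing. Replace the entries of each block by its first entry, obtaining $y\ge x$. Then $y^*(t)\le x^*(t/1.01)$ almost everywhere, so $\|y\|_X\le1.01\|x\|_X$ by (1). Round $y$ upwards to $w\in W_n$. Then $w\le1.01y+e/(100n)$, and $1/n\le\|x\|_X$ gives the bound. □

**Theorem 2** *Let $X$ and $Y$ be computable. If $X$ lies between $L_2$ and $L_\infty$ and $Y$ lies between $L_1$ and $L_2$, then $\|A\|_{X,Y}$ is approximable within ratio $2\kappa(X')\kappa(Y)$.*

*Proof.* Both constants are finite by Proposition 3(ii). Let $A\ne0$ be $m\times n$. For $v\in W_m$ and $w\in W_n$, let $\sigma(v,w)$ be the maximum of

$$\frac1m\sum_{i,j}a_{ij}\,p_i^Tq_j$$

over vectors $p_i,q_j$ and substochastic matrices $\Delta,\Delta'$ satisfying

$$(\|p_i\|_2^2)_i\le\Delta v^2,\qquad(\|q_j\|_2^2)_j\le\Delta'w^2.$$

This is a semidefinite program in the Gram matrix and $\Delta,\Delta'$. Its feasible set is bounded and contains a ball of inverse polynomial radius, so it can be solved to any precision in polynomial time [10]. Put

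$$\sigma=\max_{v,w}\frac{\sigma(v,w)}{\|v\|_{Y'}\|w\|_X}.$$

Apply Proposition 11 to vectors $x,y$ maximizing $y^TAx/(\|y\|_{Y'}\|x\|_X)$. Taking one-dimensional $p_i,q_j$ and permutation matrices $\Delta,\Delta'$ shows that

$$\|A\|_{X,Y}\le1.04^2\,\sigma.$$

Conversely, Grothendieck's inequality, with Krivine's bound on the constant [16], states that $\sum b_{ij}s_i^Tt_j\le1.783\|B\|_{\infty,1}$ for unit vectors $s_i,t_j$. Here $\|B\|_{\infty,1}$ is the maximum of $y^TBx$ over sign vectors. Apply it to $b_{ij}=\|p_i\|_2\,a_{ij}\,\|q_j\|_2$ for an optimal solution. We obtain $x,y$ with $|y_i|=\|p_i\|_2$, $|x_j|=\|q_j\|_2$ and

$$\sigma(v,w)\le1.783\cdot\tfrac1my^TAx.$$

By Proposition 3(i), $\|x\|_X\le\kappa(X')\|w\|_X$ and $\|y\|_{Y'}\le\kappa(Y)\|v\|_{Y'}$. Hence

$$\sigma\le1.783\,\kappa(X')\kappa(Y)\|A\|_{X,Y}.$$

Since $1.04^2\cdot1.783<2$, a fixed rational multiple of a sufficiently accurate value of $\sigma$ is as required. Proposition 1(ii) shows that polynomially many digits suffice. □

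**Note** For 2-convex $X$ and 2-concave $Y$, one semidefinite program is enough (Nesterov [19]). Theorem 2 covers more. For $1<p<2$, the weak norm $\sup_tt^{1/p-1}\int_0^ty^*$ lies between $L_1$ and $L_2$ by the Marcinkiewicz theorem. It is not 2-concave, and its dual has unbounded type-2 constant, so it is also outside the hypothesis of the algorithm of [8].

## 6 The results

**Theorem 3** *Assume (H), and let $X'$ and $Y$ be moderate.*

*(i) $\|A\|_{X,Y}$ has an approximation scheme if and only if $X=Y=L_2$.*

*(ii) If $\|A\|_{X,Y}$ is approximable within a constant ratio, then $X$ lies between $L_2$ and $L_\infty$ and $Y$ lies between $L_1$ and $L_2$. For computable $X,Y$ the converse holds.*

*(iii) If $X,Y$ are computable and $\kappa=\max\{\kappa(X'),\kappa(Y)\}<\infty$, the infimum $\rho$ of the achievable ratios satisfies*

$$\frac{\kappa}{6\sqrt{\ln4\kappa}}\le\rho\le2\kappa(X')\kappa(Y).$$

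*Proof.* (i) The largest singular value can be approximated to any precision. Conversely, a scheme forces $\gamma(X')=\gamma(Y)=1$ by Theorem 1, and Proposition 4 applies.

(ii) and (iii). By Theorem 1, every achievable ratio is at least $\gamma=\max\{\gamma(X'),\gamma(Y)\}$. If $\gamma$ is finite, Proposition 5 gives $\kappa\le6\gamma\sqrt{\ln4\gamma}$. This implies the lower bound in (iii) and, by Proposition 3(ii), the necessity in (ii). The rest is Theorem 2. □

**Note** Some growth condition is needed. The norm $\|A\|_{L_2,Y}$ is easy for $Y=L_\infty$, and also for $\|y\|_Y=\max\{\frac12\|y\|_{L_\infty},\|y\|_{L_2}\}$, although neither lies between $L_1$ and $L_2$. We do not classify pairs outside the moderate range.

When the two norms coincide, the growth condition can be removed from the statement about schemes. The norms that violate it are handled by maximum cut, as $\|A\|_{\infty,1}$ was in [22].

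**Theorem 4** *Assume (H\*), and let $X$ be any law-invariant norm. Then $\|A\|_{X,X}$, for square $A$, has an approximation scheme if and only if $X$ is $L_1$, $L_2$ or $L_\infty$.*

*Proof.* The three named cases are classical. By Proposition 1(iii), we may allow rectangular matrices. If $X$ and $X'$ are both moderate, Theorem 3(i) applies. By transposition, it remains to exclude a scheme when $X$ is not moderate and $X\ne L_\infty$. Write $\varphi=\varphi_X$.

1) By the gap theorem for maximum cut [12], there are constants $0<s<c<1$ and an integer $K$ with the following property. A formula with $n\ge2$ clauses can be transformed in polynomial time into a multigraph on $m=n^K$ vertices. Its largest cut contains a fraction $\chi\ge c$ of the edges if the formula is satisfiable, and a fraction $\chi\le s$ otherwise.

2) There are rationals $\alpha\ge0$, $\beta>0$ with $\alpha+\beta\le1$ and

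$$\varphi_0:=\varphi(\alpha+\beta s)<\varphi(\alpha+\beta c)=:\varphi_1.$$

Indeed, the open intervals $(\alpha+\beta s,\alpha+\beta c)$ cover $(0,1)$. If there were no such pair, $\varphi$ would be locally constant there, and hence identically 1. This would force $X=L_\infty$.

Construct a matrix $B$ with $m$ columns as follows. A fraction $\beta$ of its rows are $\frac12(e_i-e_j)^T$ for the edges $\{i,j\}$, each repeated equally often, where the $e_i$ are the coordinate vectors. A fraction $\alpha$ of the rows are $e_1^T$, and the others are zero. For a sign vector $z$, the vector $|Bz|$ is an indicator. A convex function on a cube attains its maximum at a vertex, so

$$\|B\|_{L_\infty,X}=\varphi(\alpha+\beta\chi).$$

3) For $j\ge1$, append zero columns to $B$ to obtain a matrix $B_j$ with $m^j$ columns. Every $x\in R^{m^j}$ satisfies $\|x\|_X\ge\varphi(m^{-j})\|x\|_{L_\infty}$. If $x$ is supported on the first $m$ coordinates, then also $\|x\|_X\le\varphi(m^{1-j})\|x\|_{L_\infty}$. The $1\times m^j$ matrix $e_1^T$ has norm $1/\varphi(m^{-j})$. Thus the quotient $r_j=\|B_j\|_{X,X}/\|e_1^T\|_{X,X}$ satisfies

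$$\frac{\varphi(m^{-j})}{\varphi(m^{1-j})}\,\varphi(\alpha+\beta\chi)\le r_j\le\varphi(\alpha+\beta\chi).\tag{5}$$

4) Fix $\rho>1$ with $\rho^3<\varphi_1/\varphi_0$. Call $n$ *good* if $\varphi(m^{1-j})\le\rho\,\varphi(m^{-j})$ for some $1\le j\le(\ln m)^5$. We claim that infinitely many $n$ are good.

Since $X$ is not moderate, there are arbitrarily large $N$ with $\varphi(1/N)>\exp(-(\ln N)^{3/4})$. For such $N$, take the largest $n$ with $\ln m\le(\ln N)^{1/5}$, and put $L=\lfloor\ln N/\ln m\rfloor$. Then $L\sim(\ln N)^{4/5}$, and $L\le(\ln m)^5$ for large $N$. Moreover,

$$\prod_{j=1}^L\frac{\varphi(m^{1-j})}{\varphi(m^{-j})}=\frac1{\varphi(m^{-L})}<\exp((\ln N)^{3/4}).$$

One factor is therefore at most $\exp((\ln N)^{3/4}/L)$, which tends to 1. This proves the claim.

5) Suppose that $\|A\|_{X,X}$ is approximable within ratio $\rho$. In time $\exp(O(\ln^6n))$ we can compute numbers $\tilde r_j\in[r_j/\rho,\rho r_j]$ for all $j\le(\ln m)^5$. By (5), their maximum is at most $\rho\varphi_0$ for an unsatisfiable formula. For a satisfiable formula with good $n$, it is at least $\varphi_1/\rho^2>\rho\varphi_0$. A fixed rational threshold decides all formulas with good $n$, contrary to (H\*). □

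**Note** Hendrickx and Olshevsky [13] proved NP-hardness of the matrix $p$-norm for rational $p\ne1,2$. Bhaskara and Vijayaraghavan [5] excluded constant ratios for these norms. Their assumption, P≠NP, is weaker than ours, but their results are specific to $p$-norms. Theorem 4 needs some consistency between dimensions, such as law invariance provides: the $(2+2^{-n})$-norms on $R^n$ trivially admit a scheme.

## 7 Corollaries

**Corollary 1** *Assume (H), and let $p,q\in[1,\infty]$ be rational or infinite. The norm $\|A\|_{p,q}$ has an approximation scheme exactly when $p=1$, $q=\infty$, or $p=q=2$. It is approximable within a constant ratio exactly when $p=1$, $q=\infty$, or $q\le2\le p$.*

*Proof.* For $p=1$ or $q=\infty$, the norm is a maximum over columns or rows. Otherwise Theorem 3 applies, since the normalizing factors are computable. We have $\kappa(L_q)=1$ for $q\le2$ by Jensen's inequality. For $q>2$, the array $y=e_1$ with $m=1$ gives $\kappa(L_q)\ge k^{1/2-1/q}$ for every $k$. □

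**Note** This confirms, under (H), Steinberg's list of tractable cases [23]. Many cases were known, often under weaker assumptions or with larger factors [3, 5, 7]. The proof here also covers all nontrivial exponents $p\le2\le q$, whether or not they are even integers.

**Corollary 2** *Assume (H), and let $X$ and $X'$ be moderate. Then $\|A\|_{X,X}$ is approximable within a constant ratio if and only if $X$ is equivalent to $L_2$ with constants independent of the dimension.*

*Proof.* If it is approximable, then $\kappa(X)$ and $\kappa(X')$ are finite by Theorem 3(ii) and Proposition 3(ii). Taking $m=1$ in the definition of $\kappa$ bounds both $X$ and $X'$ by multiples of $L_2$. Duality gives the equivalence. Conversely, the spectral norm provides the approximation. □

The next statement describes how the quadratic problems of [22, Theorem 2 and Corollary 10] depend on the norm.

**Corollary 3** *Assume (H), and let $Y$ be moderate and computable. Consider the problem*

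**Instance.** *A symmetric positive definite matrix $A$.*

**Task.** *Compute $\min\{x^TAx;\ \|x\|_Y=1\}$.*

*It has an approximation scheme if and only if $Y=L_2$. It is approximable within a constant ratio if and only if $Y$ lies between $L_1$ and $L_2$. The same holds for $\max\{x^TAx;\ \|x\|_{Y'}\le1\}$.*

*Proof.* Let $A$ be $n\times n$. If $A^{-1}=BB^T$, the minimum is $\|B\|_{2,Y}^{-2}$. If $A=BB^T$, the maximum is $n^2\|B\|_{2,Y}^2$. Given $A$, a suitable $B$ is obtained to any relative accuracy by Cholesky factorization. Given $B$, appending the columns of $\delta I$ makes $BB^T$ positive definite and changes $\|B\|_{2,Y}$ by at most $\delta$. Apply Theorem 3 with $X=L_2$. □

## 8 Nearness to singularity

For nonsingular $A$, put

$$d_X(A)=\min\{\|A-A'\|_{X,X};\ A'\text{ singular}\},\qquad\operatorname{cond}_X(A)=\|A\|_{X,X}\|A^{-1}\|_{X,X}.$$

**Corollary 4** *Assume (H\*), and let $X$ be any law-invariant norm. Each of $d_X$ and $\operatorname{cond}_X$ has an approximation scheme if and only if $X$ is $L_1$, $L_2$ or $L_\infty$.*

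*Proof.* We have $d_X(A)=1/\|A^{-1}\|_{X,X}$ [15]. So a scheme for the norm gives schemes for both quantities. Conversely, for a square $A\ne0$ put

$$N=A\otimes\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$

Then $N^2=0$. By Proposition 1(iii) and invariance under sign changes, $\|N\|_{X,X}=\|A\|_{X,X}$. For $t>0$, the matrix $I+tN$ and its inverse $I-tN$ therefore both have norm within 1 of $t\|A\|_{X,X}$. Consequently,

$$\left|\frac1{t\,d_X(I+tN)}-\|A\|_{X,X}\right|\le\frac1t,\qquad\left|\frac{\sqrt{\operatorname{cond}_X(I+tN)}}t-\|A\|_{X,X}\right|\le\frac1t.$$

By Proposition 1(ii), an integer $t$ of polynomial length achieves any fixed relative accuracy. A scheme for either quantity thus gives one for $\|A\|_{X,X}$, and Theorem 4 applies. □
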